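\documentclass[11pt, reqno]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{enumitem}
\setlist{leftmargin=2em}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dual}{(\calC^\alpha)^*}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Limits of extrapolation for entropic maps]{Limits of extrapolation for entropic maps in semidiscrete optimal transport}
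\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For semidiscrete optimal transport from a positive Lipschitz density on a convex body, Sadhu, Goldfeld, and Kato showed that the entropic map at regularization level $\eps$ is within $O(\eps^{1+\alpha})$ of the Brenier map in the dual $\alpha$-H\"older norm, up to logarithmic factors. Under the same assumptions, we ask how much can be gained by combining several levels $\eps_1,\dots,\eps_K\in(0,1]$. The answer is governed by $W=\sum_k1/\eps_k$. When distinct levels tend to zero in fixed proportions, the best linear combination has error of exact order $W^{-1-\alpha}$, and the $K$ maps determine the Brenier map, within a Lipschitz ball of input densities, to exact order $W^{-2}$. The constants depend neither on $K$ nor on the proportions. For symmetric two-point problems, both statements hold for all distinct levels. Hence no deterministic procedure that sees the input only through its entropic maps, even a nonlinear and adaptive one, has worst-case error $o(W^{-2})$. For general problems and arbitrary levels, the lower bounds hold with $W\log\log W$ in place of $W$, provided that the weights, respectively the inverse tolerance of the solver, are polynomial in $W$.
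\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Let $P$ be an absolutely continuous probability measure on $\R^d$ and let $Q$ have finitely many, and at least two, atoms. The Brenier map $T^0$ from $P$ to $Q$ \cite{Bre91} is then piecewise constant. It is often replaced by the entropic map $T^\eps$ \cite{PN21}, which is smooth and can be computed by Sinkhorn's algorithm. We call $\eps$ the \emph{level}. Small levels are expensive, so one wants the bias $T^\eps-T^0$ to decay quickly.

In $L^2(P)$ the bias is of order $\sqrt\eps$ \cite{PDN23}. Sadhu, Goldfeld, and Kato \cite{SGK24} found that it is far smaller when tested against H\"older vector fields. If $P$ has a positive Lipschitz density on a convex body, which we assume throughout, they prove for $\alpha\in(0,1]$ that
\begin{equation}\label{eq:sgk}
\|T^\eps-T^0\|_{\dual}=O\big(\eps^{1+\alpha}\vee\eps^2\log^3(1/\eps)\big).
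\end{equation}
They also show that the exponent cannot be raised in general, and they deduce a central limit theorem for the empirical entropic map.

Sharpness at a single level leaves room for improvement. The usual remedy for a regularization bias is to solve the problem at several levels $\eps_1,\dots,\eps_K$ and extrapolate to zero. For the transport cost between smooth densities, two levels already improve the order of the bias \cite{CRL20}. In this note we study how far \eqref{eq:sgk} can be improved in this way, with any number of levels. The answer depends on the levels through the single number
\[
W=\frac1{\eps_1}+\dots+\frac1{\eps_K}.
\]
Suppose that distinct levels tend to zero in fixed proportions. We show that, eventually,
\begin{equation}\label{eq:law}
\inf_{c_1,\dots,c_K\in\R}\Big\|\sum_{k=1}^Kc_kT^{\eps_k}-T^0\Big\|_{\dual}\asymp W^{-1-\alpha},
\end{equation}
with constants that depend neither on $K$ nor on the proportions. Thus $K$ entropic maps are worth one entropic map at level $1/W$. A geometric sequence of levels with ratio $1/2$ gains only a constant factor over its last term, however long the sequence is. In contrast, $K$ comparable levels gain a factor of order $K^{1+\alpha}$. The upper bound uses explicit weights that depend only on the ratios of the levels.

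The obstruction is not confined to linear methods. By duality, a Lipschitz test function that defeats all linear combinations is a perturbation of the input density that the entropic problems cannot detect. In the regime of \eqref{eq:law}, this produces two Lipschitz densities with \emph{identical} entropic maps at all $K$ levels, whose Brenier maps differ by order $W^{-2}$.

For symmetric two-point problems, both results hold for all distinct levels in $(0,1]$. Consequently, $W^{-2}$ is a worst-case lower bound for every deterministic procedure that sees the input only through its entropic maps. For general problems and arbitrary levels, we prove the lower bounds with $W\log\log W$ in place of $W$, provided that the weights, respectively the inverse tolerance of the solver, are polynomial in $W$. Finally, for $\alpha<1$, levels no smaller than $\eps$ and weights polynomial in $1/\eps$ improve \eqref{eq:sgk} to $(\eps/\log(1/\eps))^{1+\alpha}$, and no further.

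\subsection{Literature review}
For the small-$\eps$ behavior of semidiscrete entropic transport, see \cite{ANS22} on the cost, \cite{Del22} on the dual vector, and \cite{PDN23,DNP24} on the map in $L^2(P)$. The closest work is \cite{SGK24}, whose lower bounds concern one level. They are an $\eps^2$ bound for $\alpha=1$, derived from \cite{ANS22}, and a one-dimensional example for $\alpha<1$. The dual H\"older norm was used for inference on semidiscrete maps in \cite{SGK23}.

Richardson extrapolation was applied to entropic costs in \cite{CRL20} and recently to entropic self-transport in \cite{HOE}; see \cite{Bac21} for other regularized problems. A different correction of the entropic map, by centering, is examined in \cite{PCN22}. These works analyze particular corrections. We know of no earlier lower bound that covers all combinations of entropic maps.

Our tools come from approximation theory. The sum of the exponents is the right scale in Newman's derivative inequality for exponential sums \cite{New76}, and our weights adapt his use of contour integrals of Blaschke products. The proof of Lemma \ref{lem:tanh} contains the classical argument for rational functions with prescribed poles; see \cite{BEZ94} for sharp inequalities of that kind. The passage from linear to arbitrary methods is the standard duality of optimal recovery \cite{MR77}. Limits imposed by finite precision are also familiar in numerical analytic continuation \cite{DT19}.

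\subsection{Organization}
Section \ref{sec:background} recalls the two transport problems. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $\calH^{d-1}$ for Hausdorff measure, and $\vee,\wedge$ for maximum and minimum. For a scalar or vector function $g$ and $\alpha\in(0,1]$, the norm $\|g\|_{\calC^\alpha}$ is the sum of the supremum norm and the $\alpha$-H\"older seminorm. In particular, $\calC^1$ stands for Lipschitz functions. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $\alpha$, $P$, and $Q$. \emph{They never depend on $K$, the levels, or the weights.}

\section{Background}\label{sec:background}

\subsection{Optimal transport}
Let $P$ have support $\calX$ and density $\rho$, and let $Q=\sum_{i=1}^Nq_i\delta_{y_i}$ with distinct $y_i\in\R^d$. A vector $z\in\R^N$ defines the Laguerre cells
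\[
C_i(z)=\big\{x\in\calX:\langle x,y_i\rangle-z_i\ge\langle x,y_j\rangle-z_j\text{ for all }j\big\}.
\]
Under Assumption \ref{asp} below, exactly one vector $z^0$ with $\sum_iz_i^0=0$ satisfies $P(C_i(z^0))=q_i$ for all $i$; see \cite[Sections 2 and 3]{SGK24}. We abbreviate $C_i=C_i(z^0)$. The Brenier map is $T^0=\sum_iy_i\one_{C_i}$ almost everywhere.

\subsection{Entropic optimal transport}
The entropic coupling maximizes $\int\langle x,y\rangle\,d\pi-\eps D_{\mathsf{KL}}(\pi\|P\otimes Q)$ over couplings $\pi$ of $P$ and $Q$. The entropic map is the conditional mean of $y$ given $x$ under this coupling. To describe it, put
\[
p_i^\eps(x;z)=\frac{e^{(\langle x,y_i\rangle-z_i)/\eps}}{\sum_je^{(\langle x,y_j\rangle-z_j)/\eps}}.
\]
The entropic dual vector $z^\eps$ is the unique solution, with coordinates summing to zero, of
\begin{equation}\label{eq:foc}
\int p_i^\eps(x;z)\,dP(x)=q_i,\qquad i=1,\dots,N.
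\end{equation}
With $p_i^\eps=p_i^\eps(\cdot\,;z^\eps)$, one has $T^\eps=\sum_iy_ip_i^\eps$.

More generally, we say that $S$ is \emph{of entropic type at level $\eps$ with radius $D$} if
\[
S(x)=\frac{\int y\,e^{\langle x,y\rangle/\eps}\,d\mu(y)}{\int e^{\langle x,y\rangle/\eps}\,d\mu(y)}
\]
for a nonzero finite positive measure $\mu$ on $B(0,D)$. For $D\ge\max_i\|y_i\|$, this covers $T^\eps$, its empirical versions, and the maps obtained by stopping Sinkhorn's algorithm early.

\section{Main results}\label{sec:main}

We work under the hypotheses of \cite{SGK24}, with the trivial case $N=1$ excluded.

\begin{assumption}[Marginals]\label{asp}
(i) The set $\calX$ is compact and convex with nonempty interior, and $\rho$ is Lipschitz and positive on $\calX$. (ii) $N\ge2$ and $q_i>0$ for all $i$.
\end{assumption}

The error of a bounded map is measured by
\[
\|T\|_{\dual}=\sup\Big\{\int\langle\varphi,T\rangle\,dP:\ \varphi:\calX\to\R^d,\ \|\varphi\|_{\calC^\alpha}\le1\Big\}.
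\]
Given levels $\eps_1,\dots,\eps_K\in(0,1]$ and a number $\Lambda\ge16$, set
\[
W=\sum_{k=1}^K\frac1{\eps_k},\qquad
\Omega(\Lambda)=\big(W\log\log\Lambda+\log\Lambda\big)\wedge\frac{\log\Lambda}{\min_k\eps_k}.
\]
Our first result applies to every pair $(P,Q)$ and every choice of levels.

\begin{theorem}[Lower bound for linear combinations]\label{thm:lower}
Let Assumption \ref{asp} hold, and fix $\alpha\in(0,1]$ and $D\ge1$. For $k=1,\dots,K$, let $S_k$ be of entropic type at level $\eps_k\in(0,1]$ with radius $D$. If $\Lambda\ge16$ and $\sum_k|c_k|\le\Lambda$, then
\[
\Big\|\sum_{k=1}^Kc_kS_k-T^0\Big\|_{\dual}\gtrsim\Omega(\Lambda)^{-1-\alpha},
\]
with a constant that may also depend on $D$.
\end{theorem}

In two regimes we can remove all dependence on the size of the weights and prove a matching upper bound. Call $(P,Q)$ \emph{symmetric} if $N=2$, $q_1=q_2$, and the law of $\langle X,y_1-y_2\rangle$ for $X\sim P$ is symmetric about some point. An example is the uniform measure on a cube or a ball together with any two atoms of equal mass. The regimes are as follows.
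\begin{enumerate}
\item[(a)] The pair is symmetric, and $\eps_1,\dots,\eps_K$ are arbitrary distinct numbers in $(0,1]$.
\item[(b)] The pair is arbitrary, and $\eps_k=\lambda_k\eps$ with distinct $\lambda_1,\dots,\lambda_K\in(0,1]$ and $0<\eps\le\eps_0$. Here $\eps_0\in(0,1]$ is small enough in terms of $\alpha,P,Q$, and $\lambda_1,\dots,\lambda_K$.
\end{enumerate}
For distinct levels, put $s_k=1/(\eps_kW)$ and define
\begin{equation}\label{eq:weights}
\gamma_k=\frac{2s_k}{1+s_k}\Big(\frac{s_k}{s_k+2^{-8}}\Big)^6\prod_{l\ne k}\frac{s_k+s_l}{s_k-s_l},
\qquad c_k^*=\frac{\gamma_k}{\sum_l\gamma_l}.
\end{equation}
Lemma \ref{lem:weights} shows that $\sum_l\gamma_l\ge1/2$.

\begin{theorem}[Exact order of the best extrapolation]\label{thm:law}
Let Assumption \ref{asp} hold and fix $\alpha\in(0,1]$. In regimes \textup{(a)} and \textup{(b)},
\[
W^{-1-\alpha}\lesssim\inf_{c\in\R^K}\Big\|\sum_kc_kT^{\eps_k}-T^0\Big\|_{\dual}
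\le\Big\|\sum_kc_k^*T^{\eps_k}-T^0\Big\|_{\dual}\lesssim W^{-1-\alpha}.
\]
\end{theorem}

In regime (b), only $\eps_0$ depends on the proportions $\lambda_k$; the two constants do not. The lower bound allows weights chosen with full knowledge of $P$ and $Q$.

\begin{remark}[Interpretation of $W$]
A Sinkhorn step adds $\eps\log(q_i^{-1}\int p_i^\eps(\cdot\,;z)\,dP)$ to $z_i$. Its Jacobian at $z^\eps$ differs from the identity by $O(\eps)$; see \eqref{eq:product} below. Near the solution, each further digit of accuracy therefore takes at least of order $1/\eps$ steps. This suggests reading $W$ as the total work spent on the $K$ levels. Theorem \ref{thm:law} then says that all ways of dividing the work among distinct levels are equally good, up to constants. The proofs do not use this interpretation.
\end{remark}

If the smallest level is prescribed and the weights are polynomially bounded, the possible gain over \eqref{eq:sgk} is logarithmic.

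\begin{corollary}[Polynomially bounded weights]\label{cor:log}
Let Assumption \ref{asp} hold, and fix $\alpha\in(0,1]$ and $A>0$. Let $\mathsf e(\eps)$ be the infimum of $\|\sum_kc_kT^{\eps_k}-T^0\|_{\dual}$ over all $K$, all levels in $[\eps,1]$, and all weights with $\sum_k|c_k|\le\eps^{-A}$. For all sufficiently small $\eps$,
\[
\mathsf e(\eps)\gtrsim\Big(\frac{\eps}{\log(1/\eps)}\Big)^{1+\alpha}.
\]
The reverse inequality also holds if $\alpha<1$ or the pair is symmetric. The constants may depend on $A$.
\end{corollary}

Next, let $\hat T_n^\eps$ be the entropic map from $P$ to the empirical measure of $n$ independent draws from $Q$. The central limit theorem of \cite[Corollary 2]{SGK24} admits levels up to $n^{-1/(2+2\alpha)}$, apart from slowly vanishing factors. Extrapolation with polynomially bounded weights cannot change this exponent.

\begin{corollary}[Levels admissible for root-$n$ estimation]\label{cor:clt}
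Let Assumption \ref{asp} hold, and fix $\alpha\in(0,1]$, $A>0$, and a deterministic sequence $\eps_n\in(0,1]$. Let $\hat S_n$ be a finite linear combination of maps $\hat T_n^\eps$ with $\eps\in[\eps_n,1]$, whose weights have absolute sum at most $n^A$. Levels and weights may depend on the data. If $\sqrt n\|\hat S_n-T^0\|_{\dual}$ is bounded in probability, then $\eps_n=O(n^{-1/(2+2\alpha)}\log n)$.
\end{corollary}

We turn to nonlinear methods. For $\alpha<1$ they can do better than linear ones. In regimes (a) and (b), the vector $\bar z=\sum_kc_k^*z^{\eps_k}$ satisfies $\|\bar z-z^0\|\lesssim W^{-2}$ (see \eqref{eq:zbar}), so the map $\sum_iy_i\one_{C_i(\bar z)}$ is within $O(W^{-2})$ of $T^0$ even in $L^1(P)$. The next theorem shows that the entropic maps carry no more information than this.

Fix $0<r\le1\wedge\frac12\min_\calX\rho$. Let $\calP$ be the set of probability measures $P'$ on $\calX$ whose densities satisfy $\|\rho'-\rho\|_{\calC^1}\le r$. All of them satisfy Assumption \ref{asp}. Write $T^0_{P'}$ for the Brenier map from $P'$ to $Q$. For $\delta\ge0$, let
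\[
\calP_\delta=\Big\{P'\in\calP:\Big|\int p_i^{\eps_k}\,dP'-q_i\Big|\le\delta\text{ for all }i,k\Big\}.
\]
These are the inputs for which the vectors $z^{\eps_k}$ computed from $P$ solve \eqref{eq:foc} with tolerance $\delta$. In particular, if $P'\in\calP_0$, then $(P',Q)$ and $(P,Q)$ have the same entropic dual vectors and maps at all $K$ levels.

\begin{theorem}[Inputs with the same entropic maps]\label{thm:info}
Let Assumption \ref{asp} hold and fix $\alpha\in(0,1]$.
\begin{enumerate}
\item[(i)] In regimes \textup{(a)} and \textup{(b)},
\[
rW^{-2}\lesssim\sup_{P'\in\calP_0}\|T^0_{P'}-T^0\|_{\dual}\le\sup_{P'\in\calP_0}\|T^0_{P'}-T^0\|_{L^1(P)}\lesssim rW^{-2}.
\]
\item[(ii)] For every pair, all levels in $(0,1]$, and every $\delta\in(0,1/16]$,
\[
\sup_{P'\in\calP_\delta}\|T^0_{P'}-T^0\|_{\dual}\gtrsim r\,\Omega(1/\delta)^{-2}.
\]
\end{enumerate}
\end{theorem}

A \emph{$\delta$-solver} for $P'$ answers a query $\eps\in(0,1]$ with some vector $z$, summing to zero, that solves \eqref{eq:foc} for $P'$ with tolerance $\delta$. A \emph{procedure with budget $\bar W$} is a deterministic rule that queries one or more levels, each chosen in the light of the earlier answers and subject to $\sum_k1/\eps_k\le\bar W$. It then returns a bounded measurable map $\hat T$. The rule may use $Q$ and $\calP$, but it has no other access to $P'$.

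\begin{corollary}[Lower bound for adaptive procedures]\label{cor:adaptive}
Let Assumption \ref{asp} hold, and fix $\alpha\in(0,1]$ and a procedure with budget $\bar W$. There are $P'\in\calP$ and a $\delta$-solver for $P'$ such that
\[
\|\hat T-T^0_{P'}\|_{\dual}\gtrsim
\begin{cases}
r\,\bar W^{-2}&\text{if $\delta=0$ and $(P,Q)$ is symmetric},\\
r\big(\bar W\log\log\frac1\delta+\log\frac1\delta\big)^{-2}&\text{if $0<\delta\le1/16$}.
\end{cases}
\]
\end{corollary}

\begin{remark}[Scope]
Corollary \ref{cor:adaptive} concerns the post-processing of entropic solutions. It does not restrict algorithms that integrate the density over Laguerre cells directly. For nonsymmetric pairs, we do not know whether the lower bound in Theorem \ref{thm:law} holds for all levels, nor whether the upper bound in Corollary \ref{cor:log} holds when $\alpha=1$.
\end{remark}

\section{Proofs}\label{sec:proofs}

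\subsection{Preliminaries}
For a scalar function $f$, let $\|f\|_{-\alpha}=\sup\{\int_\calX fg\,dx:\|g\|_{\calC^\alpha}\le1\}$. Since $\rho$ and $1/\rho$ are Lipschitz,
\begin{equation}\label{eq:scalar}
\|T\|_{\dual}\asymp\max_{\|v\|=1}\|\langle v,T\rangle\|_{-\alpha}.
\end{equation}
The lower bounds will be proved for targets
\[
f^0=\sum_ib_i\one_{C_i},\qquad b\in\R^N\text{ not constant},
\]
and constants may then depend on $b$. We only use $f^0=\one_{C_1}$ and $f^0=\langle v_0,T^0\rangle$, where $v_0=(y_1-y_2)/\|y_1-y_2\|$.

Put $u_i(x)=\langle x,y_i\rangle-z_i^0$, $\Delta_{ij}=u_i-u_j$, and $\Pi_{ij}=\{\Delta_{ij}=0\}$. For distinct $i,j,l$,
\begin{equation}\label{eq:distinct}
\Pi_{ij}\ne\Pi_{il}.
\end{equation}
Otherwise one of $u_i,u_j,u_l$ would be a strict convex combination of the other two, and its cell would be null. Write $i\sim j$ if, at some interior point of $\calX$, $u_i=u_j>u_l$ for all $l\ne i,j$. By \eqref{eq:distinct}, the points where three of the $u_l$ agree lie in finitely many affine subspaces of codimension two. Their complement in the interior of $\calX$ is connected and meets every cell. Hence \emph{the graph $\sim$ is connected}.

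Let $\sigma(t)=1/(1+e^t)$ and $\bar p_i^\eps=p_i^\eps(\cdot\,;z^0)$. For $i\ne j$ and $t\ge0$, define
\[
h_{ij}^g(t)=\frac1{\|y_i-y_j\|}\int_{C_i\cap\{\Delta_{ij}=t\}}g\,d\calH^{d-1}.
\]
Note that $h_{ij}^g(0)=h_{ji}^g(0)$. The next lemma is a variant of \cite[Lemmas 1 and 2]{SGK24}, in the form that we need.

\begin{lemma}\label{lem:geometry}
Let $\|g\|_{\calC^\alpha}\le1$.
\begin{enumerate}
\item[(i)] For $i\ne j$ and $t\ge0$, $|h_{ij}^g(t)-h_{ij}^g(0)|\lesssim t^\alpha$.
\item[(ii)] For distinct $i,j,l$, $\int_{C_i}e^{-(\Delta_{ij}+\Delta_{il})/\eps}dx\lesssim\eps^2$. Moreover, $\eps^{-2}\int_{C_i}g\,\sigma(\Delta_{ij}/\eps)\,\bar p_l^\eps\,dx$ converges as $\eps\downarrow0$, uniformly in $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). Since $h_{ij}^g$ is bounded, we may assume that $t$ is small. Put $v=(y_i-y_j)/\|y_i-y_j\|^2$ and $F_t=\{x\in\Pi_{ij}:x+tv\in C_i\}$. It suffices to show that $\calH^{d-1}(F_t\triangle F_0)\lesssim t$. A point of $F_t\triangle F_0$ either lies in $(\calX-tv)\triangle\calX$, or lies in $\calX$ and satisfies $|\Delta_{il}|\le Ct$ for some $l\ne i,j$. By \eqref{eq:distinct}, the points of $\Pi_{ij}$ of the second kind have measure $O(t)$. For the first kind, note that $\Delta_{ij}$ takes both signs on $\calX$, so $\Pi_{ij}$ contains an interior point of $\calX$. Taking this point as the origin, convexity gives
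\[
(1-Ct)\calX\subset\calX-tv\subset(1+Ct)\calX.
\]
Intersecting with $\Pi_{ij}$ gives the bound $O(t)$ again.

(ii). If $\Pi_{ij}$ and $\Pi_{il}$ are parallel, then $\Delta_{ij}+\Delta_{il}\ge c$ on $C_i$ by \eqref{eq:distinct}, and both claims follow. Otherwise, write $x=w+\eps v(s,t)$. Here $w$ is the orthogonal projection of $x$ onto $\Pi_{ij}\cap\Pi_{il}$, $(s,t)=(\Delta_{ij}(x),\Delta_{il}(x))/\eps$, and $v$ is a fixed linear map. The Jacobian is a constant multiple of $\eps^2$. Both integrands are at most $e^{-s-t}$ in absolute value, with $s,t\ge0$ and $w$ in a bounded set. This proves the bound.

Now fix $(w,s,t)$. Since $C_i$ is convex, $\one_{C_i}(w+\eps v)$ is constant for all small $\eps$. Also $\bar p_l^\eps(w+\eps v)$ converges, as it is obtained by normalizing the numbers $e^{u_m(w)/\eps+\langle v,y_m\rangle}$. Dominated convergence gives a limit for every continuous $g$. The functionals are uniformly bounded on the space of continuous functions, in which the H\"older ball is compact. Hence the convergence is uniform.
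\end{proof}

The second lemma compares Brenier maps through the masses of the cells. Its last inequality is a stability estimate of the type proved in \cite{BK22}.

\begin{lemma}\label{lem:mass}
For $P'\in\calP$, let $m=\max_i|P'(C_i)-q_i|$. Then
\[
m\lesssim\|T^0_{P'}-T^0\|_{\dual}\le\|T^0_{P'}-T^0\|_{L^1(P)}\lesssim m.
\]
\end{lemma}

\begin{proof}
Recall that $\rho/2\le\rho'\le3\rho/2$. Let $z^0+w$ be the dual vector of $(P',Q)$, with cells $C_i'$. Then
\begin{equation}\label{eq:move}
0\le\Delta_{ij}\le w_i-w_j\quad\text{on }C_i\cap C_j'.
\end{equation}
For $I_j=\{l:w_l\le w_j\}$, it follows that $\bigcup_{l\in I_j}C_l\subset\bigcup_{l\in I_j}C_l'$. The difference of these two sets has $P'$-mass at most $Nm$. For $i\ne j$, it contains almost every point of $C_i\cap C_j'$, again by \eqref{eq:move}. Hence $P'(T^0_{P'}\ne T^0)\le N^2m$, which gives the last inequality. The middle one is immediate.

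For the first, let $w_i$ and $w_j$ be the smallest and largest coordinates of $w$. By \eqref{eq:move}, $m\lesssim w_j-w_i$. The function $\psi=\max_l(u_l-w_l)-\max_lu_l$ has gradient $T^0_{P'}-T^0$. It equals $-w_i$ on $C_i$ and $-w_j$ on $C_j'$. These two convex subsets of $\calX$ have volume $\gtrsim1$, so they contain balls $B(x_i,c)$ and $B(x_j,c)$. Let $\chi$ be a smooth probability density on $B(0,c)$, and set
\[
\Phi(x)=(x_i-x_j)\int_0^1\chi\big(x-x_j-s(x_i-x_j)\big)\,ds.
\]
This field is supported in $\calX$, and
\[
w_j-w_i=\int\chi(v)\{\psi(x_i+v)-\psi(x_j+v)\}\,dv=\int\langle\Phi/\rho,T^0_{P'}-T^0\rangle\,dP.
\]
Since $\|\Phi/\rho\|_{\calC^\alpha}\lesssim1$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
In this subsection, constants may depend on $D$. Consider functions on $\R^d$ of the form
\begin{equation}\label{eq:class}
f(x)=a_0+\sum_{k=1}^K\frac{\int a_k(y)e^{\langle x,y\rangle/\eps_k}\,d\mu_k(y)}{Z_k(x)},\qquad Z_k(x)=\int e^{\langle x,y\rangle/\eps_k}\,d\mu_k(y),
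\end{equation}
where the $\mu_k$ are nonzero finite positive measures on $B(0,D)$. Note that $\Omega(C\Lambda)\lesssim\Omega(\Lambda)$ for any constant $C\ge1$. By \eqref{eq:scalar}, the theorem therefore follows from the next proposition with $f^0=\langle v_0,T^0\rangle$.

\begin{proposition}\label{prop:lower}
If $\Lambda\ge16$ and $|a_0|+\sum_k\|a_k\|_\infty\le\Lambda$, then $\|f-f^0\|_{-\alpha}\gtrsim\Omega(\Lambda)^{-1-\alpha}$.
\end{proposition}

Choose $i\sim j$ with $b_i\ne b_j$. An affine change of the values of $f$ and $f^0$ only multiplies $\Lambda$ by a constant. We may thus assume that $f^0=\sign\Delta_{ij}$ almost everywhere on a ball $B(x_*,4r_0)\subset\calX$, where $x_*\in\Pi_{ij}$ and $r_0\le1$. Write $L=\log\Lambda$ and $\Omega=\Omega(\Lambda)$, so that $\Omega\ge L\ge e$. We use the following Bernstein-type inequality, which is proved after the proposition.

\begin{lemma}\label{lem:bernstein}
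Let $x_0,x_1\in\R^d$, $\Theta(x)=L\|x-x_0\|^2/r_0^2$, and $G=fe^{-\Theta}$. Suppose that $A\ge1$ and $|G(x)|\le A(1+\Omega\|x-x_1\|)^d$ for all $x\in\R^d$. Then $\|\nabla G(x_1)\|\lesssim\Omega A$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Write $E=f-f^0$ and $\|E\|_{-\alpha}=\eta\,\Omega^{-1-\alpha}$. We must bound $\eta$ from below.

\medskip
\textbf{Step 1}. We select a point of the interface near which local averages of $E$ are controlled by $\eta$. Let $\ell=\vartheta/\Omega$, where the constant $\vartheta\le r_0/4$ is fixed in Step 2. Let $\chi_\ell$ be the rescaling to $B(0,\ell)$ of a fixed smooth radial probability density on $B(0,1)$. Put $B=B(x_*,3r_0)$. Testing $E$ against $\chi_\ell*(\one_B\sign(E*\chi_\ell))$ gives
\[
\int_B|E*\chi_\ell|\lesssim\ell^{-\alpha}\|E\|_{-\alpha}=\vartheta^{-\alpha}\eta/\Omega.
\]
For every $x$, the integral of $(1+\Omega\|x-x_0\|)^{-d}$ over $x_0\in\Pi_{ij}$ is at most $C\Omega^{1-d}$. By Fubini's theorem, there is $x_0\in\Pi_{ij}\cap B(x_*,r_0)$ such that
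\[
\int_B\frac{|E*\chi_\ell|}{\omega}\lesssim\vartheta^{-\alpha}\eta\,\Omega^{-d},\qquad\text{where }\omega(x)=(1+\Omega\|x-x_0\|)^d.
\]
Put $\tilde\chi=\chi_\ell*\chi_\ell$. Since $\chi_\ell\lesssim\ell^{-d}$, we get $|E*\tilde\chi|\le C\vartheta^{-d-\alpha}\eta\,\omega$ on $B(x_0,r_0)$. It therefore suffices to derive a contradiction from
\begin{equation}\label{eq:small}
|E*\tilde\chi|\le2^{-d-1}\omega\quad\text{on }B(x_0,r_0).
\end{equation}

\medskip
\textbf{Step 2}. Define $\Theta$ and $G$ with this $x_0$. We show that \eqref{eq:small} implies $|G|\le4\omega$.

Suppose that $|G|\le A\omega$ everywhere, with $A\ge1$. Since $\omega(x)\le\omega(x')(1+\Omega\|x-x'\|)^d$, Lemma \ref{lem:bernstein} gives $\|\nabla G\|\lesssim\Omega A\omega$ everywhere. Also $\|\nabla\Theta\|\lesssim L\le\Omega$ on $B(x_0,2)$. Hence
\begin{equation}\label{eq:grad}
\sup_{B(x_1,1/\Omega)}\|\nabla f\|\le C_1\Omega A\,\omega(x_1)e^{\Theta(x_1)}\quad\text{for all }x_1\in B(x_0,r_0),
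\end{equation}
where $C_1$ does not depend on $\vartheta$. Fix $\vartheta=(r_0/4)\wedge(32C_1)^{-1}$.

Let $A$ now be the maximum of $|G|/\omega$, attained at $x_1$, and suppose that $A\ge1$. As $|f|\le\Lambda$, we have $\Theta(x_1)\le L$, that is, $x_1\in B(x_0,r_0)$. The right-hand side of \eqref{eq:grad} equals $C_1\Omega|f(x_1)|$, so $|f*\tilde\chi(x_1)|\ge|f(x_1)|/2\ge A\omega(x_1)/2$. On the other hand, \eqref{eq:small} gives $|f*\tilde\chi(x_1)|\le2\omega(x_1)$. Thus $A\le4$.

\medskip
\textbf{Step 3}. Let $x_\pm=x_0\pm2\ell(y_i-y_j)/\|y_i-y_j\|$. Then $f^0*\tilde\chi(x_\pm)=\pm1$, and $|E*\tilde\chi(x_\pm)|\le1/2$ by \eqref{eq:small}. Using \eqref{eq:grad} with $A=4$ and $x_1=x_0$, we obtain
\[
1\le f*\tilde\chi(x_+)-f*\tilde\chi(x_-)\le4\ell\cdot4C_1\Omega\le\tfrac12.
\]
This is the required contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bernstein}]
Fix a unit vector $v\in\R^d$. Restrict all functions to the line $x_1+\zeta v$ and continue them to complex $\zeta$. Normalize the $\mu_k$ so that $Z_k=1$ at $\zeta=0$. Note that $|e^{-\Theta}|\le e^{L/r_0^2}$ for $|\zeta|\le1$.

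\medskip
Case (a). Suppose that $\Omega=W\log L+L$. Put $R=1\wedge(L/W)$, so that $WR\le L$ and $L\le\Omega R\le2L^2$. Let $Z=\prod_kZ_k$. The function $F=GZ/A$ is entire. Since $|Z_k|\le e^{D|\zeta|/\eps_k}$, and the $k$th numerator in \eqref{eq:class} is at most $\|a_k\|_\infty e^{D|\zeta|/\eps_k}$ in modulus, we have
\[
\log|F(\zeta)|\le CL\quad(|\zeta|=R),\qquad
\log|F(s)|\le d\log(1+\Omega|s|)+DW|s|\quad(s\in\R).
\]
Let $|\zeta|\le1/\Omega$ with $\im\zeta\ne0$, and consider harmonic measure from $\zeta$ in the upper or lower half-disc of radius $R$ that contains it. The arc has measure at most $C|\zeta|/R\le C/L$. On the diameter, harmonic measure is dominated by the Poisson kernel of the half-plane, which is at most $C/(\Omega s^2)$ for $|s|\ge2/\Omega$. By subharmonicity,
\[
\log|F(\zeta)|\le C+C\int_{2/\Omega}^R\frac{\log(1+\Omega s)+Ws}{\Omega s^2}\,ds\le C+C\,\frac W\Omega\log(\Omega R)\le C.
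\]
Cauchy's estimate gives $|F'(0)|\lesssim\Omega$. Finally, $G'(0)=AF'(0)-G(0)Z'(0)$ and $|Z'(0)|\le DW\le D\Omega$.

\medskip
Case (b). Suppose that $\Omega=L/\min_k\eps_k$. Put $R=\min_k\eps_k/D$. For $|\zeta|\le R$, we have $\re Z_k(\zeta)\ge\cos(1)Z_k(\re\zeta)$. Thus $f$ is holomorphic there and $|f|\le2\Lambda$. Apply the preceding argument to $F=G/A$ at points $|\zeta|\le R/L=1/(D\Omega)$. The term $DW|s|$ is now absent, and we again obtain $|F|\le C$ and $|F'(0)|\lesssim\Omega$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}
Let $\calV$ be the linear span of all the functions $p_i^{\eps_k}$. It contains the constants. By \eqref{eq:scalar}, it suffices to prove the following.

\begin{proposition}\label{prop:law}
In regimes \textup{(a)} and \textup{(b)},
\[
\inf_{f\in\calV}\|f-f^0\|_{-\alpha}\gtrsim W^{-1-\alpha}
\qquad\text{and}\qquad
\max_i\Big\|\sum_kc_k^*p_i^{\eps_k}-\one_{C_i}\Big\|_{-\alpha}\lesssim W^{-1-\alpha}.
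\]
\end{proposition}

The proposition rests on two one-dimensional lemmas, whose proofs follow it.

\begin{lemma}\label{lem:tanh}
Let $t_1,\dots,t_K>0$ and $V=\sum_k(1+t_k)$. Let $f$ be any real linear combination of the functions $\tanh(t_ks)$. There is an odd function $g$, supported in $[-1,1]$ and with $\|g\|_{\calC^\alpha}\le1$, such that $\int g\,(f-\sign)\,ds\ge cV^{-1-\alpha}$. The constant $c>0$ is absolute.
\end{lemma}

\begin{lemma}\label{lem:weights}
For any distinct levels, $\sum_k\gamma_k\ge1/2$ and
\[
\int_0^\infty t^\alpha\Big|\sum_kc_k^*\sigma(t/\eps_k)\Big|\,dt\lesssim W^{-1-\alpha},\qquad
\Big|\sum_kc_k^*\eps_k^2\Big|\lesssim W^{-2},
\]
with constants that depend only on $\alpha\in(0,1]$.
\end{lemma}

We also use \cite[Corollary 2.2]{Del22}. Under Assumption \ref{asp}, it states that for every $\beta\in(0,1)$,
\begin{equation}\label{eq:delalande}
w^\eps\coloneqq z^\eps-z^0=O(\eps^{2-\beta})\quad\text{as }\eps\downarrow0.
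\end{equation}
For a symmetric pair, $z^0$ solves \eqref{eq:foc}, so $w^\eps=0$ for all $\eps$.

\begin{proof}[Proof of Proposition \ref{prop:law}]
\textbf{Step 1}. We prove the lower bound. Every $f\in\calV$ can be written as $a_0+\sum_{k,i}a_{ki}p_i^{\eps_k}$ with $a_{k1}=0$ for all $k$. Let $a=(a_{ki})$.

For $i\sim j$, use the coordinates $s=\Delta_{ij}(x)/2$ and $\xi$, the orthogonal projection of $x$ onto $\Pi_{ij}$. Take a smooth function $\chi(\xi)\ge0$ and $\tau_0\in(0,1]$ such that the cylinder $\{|s|\le\tau_0,\ \xi\in\operatorname{supp}\chi\}$ lies in $\calX$, and such that $u_i\wedge u_j>u_l$ on it for all $l\ne i,j$. Normalize $\chi$ so that $\int\psi(s)\chi(\xi)\,dx=\int\psi(s)\,ds$ for integrable $\psi$. For odd $g$ supported in $[-1,1]$ and $\tau\le\tau_0$, put $g_\tau(x)=\tau^\alpha g(s/\tau)\chi(\xi)$. Then $\int g_\tau=0$ and $\|g_\tau\|_{\calC^\alpha}\lesssim\|g\|_{\calC^\alpha}$.

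In regime (a), $p_1^{\eps}$ and $p_2^{\eps}$ equal $\frac12(1\pm\tanh(s/\eps))$. Hence, with $(i,j)=(1,2)$,
\begin{equation}\label{eq:blowup}
\frac2{\tau^{1+\alpha}}\int g_\tau(f-f^0)\,dx=\int g(s)\Big\{\sum_k(a_{ki}-a_{kj})\tanh\frac{\tau s}{\eps_k}-(b_i-b_j)\sign s\Big\}\,ds.
\end{equation}
Take $\tau=\tau_0$ and apply Lemma \ref{lem:tanh} with $t_k=\tau_0/\eps_k$, for which $V\le2W$. This proves the bound.

In regime (b), fix the $\lambda_k$, take $\tau=\eps$, and let $\eps\downarrow0$. By \eqref{eq:delalande}, $w^{\eps_k}=o(\eps)$. So, uniformly on the cylinder, $p_i^{\eps_k}$ and $p_j^{\eps_k}$ equal $\frac12(1\pm\tanh(s/\eps_k))+o(1)$, and the other $p_l^{\eps_k}$ are $o(1)$. Thus \eqref{eq:blowup} holds for every $i\sim j$ up to an error $o(1)\|a\|$.

Consider any sequence $\eps\downarrow0$ and functions $f\in\calV$ along which $\eps^{-1-\alpha}\|f-f^0\|_{-\alpha}$ is bounded. We claim that $a$ is bounded. Otherwise, along a subsequence, $\|a\|\to\infty$ and $a/\|a\|\to\bar a\ne0$. Dividing \eqref{eq:blowup} by $\|a\|$ shows that $\sum_k(\bar a_{ki}-\bar a_{kj})\tanh(s/\lambda_k)=0$ on $[-1,1]$ whenever $i\sim j$. The functions $\tanh(s/\lambda_k)$ are linearly independent, as one sees from the pole closest to the origin. Since the graph is connected and $\bar a_{k1}=0$, we get $\bar a=0$, a contradiction.

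We may therefore pass to a subsequence along which $a$ converges. Choose $i\sim j$ with $b_i\ne b_j$, and apply Lemma \ref{lem:tanh}, with $t_k=1/\lambda_k$, to the limit of the right-hand side of \eqref{eq:blowup}. Since $V\le2\sum_k1/\lambda_k=2\eps W$, we conclude that
\[
\liminf_{\eps\downarrow0}\ W^{1+\alpha}\inf_{f\in\calV}\|f-f^0\|_{-\alpha}\ge c,
\]
where $c$ does not depend on $K$ or the $\lambda_k$.

\medskip
\textbf{Step 2}. We expand the bias at a single level, uniformly over $\|g\|_{\calC^\alpha}\le1$. Put
\[
J_i^g(\eps)=\sum_{j\ne i}\int_0^\infty\{h_{ji}^g(t)-h_{ij}^g(t)\}\,\sigma(t/\eps)\,dt.
\]
For $i\ne j$ one has $\bar p_j^\eps=\sigma(\Delta_{ij}/\eps)(1-\sum_{l\ne i,j}\bar p_l^\eps)$. The coarea formula and Lemma \ref{lem:geometry}(ii) give
\[
\int_\calX g\,(\bar p_i^\eps-\one_{C_i})=\sum_{j\ne i}\Big(\int_{C_j}g\,\bar p_i^\eps-\int_{C_i}g\,\bar p_j^\eps\Big)=J_i^g(\eps)+\kappa_i^g\eps^2+o(\eps^2),
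\]
where $\kappa_i^g$ does not depend on $\eps$ and $|\kappa_i^g|\lesssim1$.

By Lemma \ref{lem:geometry}(ii), $\bar p_i^\eps\bar p_j^\eps$ differs from $\one_{C_i\cup C_j}\,\sigma(\Delta_{ij}/\eps)\,\sigma(-\Delta_{ij}/\eps)$ by $O(\eps^2)$ in $L^1(\calX)$. Since $\int_\R\sigma(t)\sigma(-t)\,dt=1$, Lemma \ref{lem:geometry}(i) yields
\begin{equation}\label{eq:product}
\frac1\eps\int_\calX g\,\bar p_i^\eps\bar p_j^\eps=h_{ij}^g(0)+O(\eps^\alpha),\qquad i\ne j.
\end{equation}
Differentiating along the segment from $z^0$ to $z^\eps$ gives, pointwise,
\[
p_i^\eps-\bar p_i^\eps=\frac1\eps\sum_{j\ne i}(w_j^\eps-w_i^\eps)\,\bar p_i^\eps\bar p_j^\eps\,\big\{1+O(\|w^\eps\|/\eps)\big\}.
\]
By \eqref{eq:delalande} with $\beta<\alpha\wedge\frac12$, both $\eps^\alpha\|w^\eps\|$ and $\|w^\eps\|^2/\eps$ are $o(\eps^2)$. Altogether,
\begin{equation}\label{eq:expansion}
\int_\calX g\,(p_i^\eps-\one_{C_i})=J_i^g(\eps)+\kappa_i^g\eps^2+\sum_{j\ne i}h_{ij}^g(0)(w_j^\eps-w_i^\eps)+o(\eps^2).
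\end{equation}
For a symmetric pair, the left-hand side equals $J_i^g(\eps)$ exactly, for every $\eps$.

\medskip
\textbf{Step 3}. We prove the upper bound. By Lemma \ref{lem:geometry}(i), $|h_{ji}^g(t)-h_{ij}^g(t)|\lesssim t^\alpha$. Lemma \ref{lem:weights} therefore gives, for all distinct levels,
\begin{equation}\label{eq:J}
\Big|\sum_kc_k^*J_i^g(\eps_k)\Big|\lesssim W^{-1-\alpha}.
\end{equation}
As $\sum_kc_k^*=1$, this settles regime (a).

In regime (b), the weights $c_k^*$ and the product $\eps W$ do not depend on $\eps$. The weighted sum of the remainders in \eqref{eq:expansion} is thus at most $W^{-2}$ once $\eps_0$ is small. First apply \eqref{eq:expansion} and \eqref{eq:J} with $\alpha=1$ and $g$ proportional to $\rho$. The left-hand side of \eqref{eq:expansion} then vanishes, by \eqref{eq:foc}. With $\bar w=\sum_kc_k^*w^{\eps_k}$, Lemma \ref{lem:weights} gives
\[
\Big|\sum_{j\ne i}h_{ij}^\rho(0)(\bar w_i-\bar w_j)\Big|\lesssim W^{-2},\qquad i=1,\dots,N.
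\]
On the left is the Laplacian of a connected weighted graph, and $\sum_i\bar w_i=0$. Hence
\begin{equation}\label{eq:zbar}
\|\bar w\|=\Big\|\sum_kc_k^*z^{\eps_k}-z^0\Big\|\lesssim W^{-2}.
\end{equation}
Now sum \eqref{eq:expansion} over the levels for general $g$. By \eqref{eq:J}, \eqref{eq:zbar}, and Lemma \ref{lem:weights}, the result is at most $C(W^{-1-\alpha}+W^{-2})$ in absolute value. Since $W\ge1$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tanh}]
All constants in this proof are absolute. It suffices to find an interval $I\subset[0,1]$ such that
\begin{equation}\label{eq:interval}
|I|^{1+\alpha}\min_I|f-1|\ge cV^{-1-\alpha}.
\end{equation}
Indeed, $f-1$ then has constant sign on $I$. We may take for $g$ the odd extension of the tent function of height $\pm|I|^\alpha/3$ on $I$.

\medskip
\textbf{Step 1}. We compare $f$ with a rational function. Write $f(s)=\sum_kc_k\tanh(t_ks)$, and set
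\[
H(\zeta)=(1-\zeta^2)^2\,\frac{f(\zeta)}\zeta,\qquad
U(\zeta)=(1-\zeta^2)^2\sum_k\frac{8c_kt_k}{\pi^2+4t_k^2\zeta^2}.
\]
The expansion $\tanh\zeta=\sum_{m=1,3,\dots}8\zeta/(\pi^2m^2+4\zeta^2)$ gives
\begin{equation}\label{eq:dilates}
H(\zeta)=U(\zeta)+\sum_{m=3,5,\dots}\frac1{m^2}\Big(\frac{1-\zeta^2}{1-\zeta^2/m^2}\Big)^2U(\zeta/m).
\end{equation}
Let $A$ and $A'$ be the maxima of $|H|$ and $|U|$ on $[-1,1]$. On this interval the squared ratios are at most $1$. Since $\sum_{m=3,5,\dots}m^{-2}=\pi^2/8-1<1/2$, we obtain $A'\le2A$, whatever the coefficients $c_k$.

\medskip
\textbf{Step 2}. We show that
\begin{equation}\label{eq:Hprime}
|H'(s)|\le\frac{CVA}{1-|s|},\qquad|s|<1.
\end{equation}
In the unit disc, $U((w+w^{-1})/2)$ has at most a double pole at $0$ and simple poles at $\pm\mathrm ir_k$, where $(r_k^{-1}-r_k)/2=\pi/(2t_k)$. Since $r_k^{-1}\ge1+\pi/(2t_k)$, we have $(1-r_k)^{-1}\le1+t_k$. Let $B$ be the Blaschke product with these $2K+2$ zeros. A Blaschke factor with zero $a$ has modulus at least $1-2(1-|w|)/(1-|a|)$. Hence
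\[
|B(w)|\ge1-8V(1-|w|)\ge\tfrac12\qquad\text{for }1-\tfrac1{16V}\le|w|\le1.
\]
By the maximum principle, $|B(w)U((w+w^{-1})/2)|\le A'$ in the disc. So $|U|\le2A'$ on the image $\mathcal E$ of this annulus. The set $\mathcal E$ is a filled ellipse with foci $\pm1$ and semiminor axis at least $1/(16V)$, contained in $\{|\zeta|\le2\}$. It is mapped into itself by $\zeta\mapsto\zeta/m$. Therefore \eqref{eq:dilates} shows that $H$ is holomorphic inside $\mathcal E$, with $|H|\le CA$. By convexity, $\mathcal E$ contains the disc of radius $(1-|s|)/(16V)$ about $s$, and Cauchy's estimate gives \eqref{eq:Hprime}.

\medskip
\textbf{Step 3}. Let $\vartheta\le1/4$ be a small constant. Suppose first that $A\le16V/\vartheta$. Since $|f(s)|\le2As$ on $[0,1/2]$, we have $|f|\le1/2$ on $I=[0,\vartheta/(64V)]$, and \eqref{eq:interval} holds.

Suppose next that $A>16V/\vartheta$. The function $H$ is even, so $|H(s_1)|=A$ for some $s_1\in[0,1)$. Put $\ell=\vartheta(1-s_1)/V$ and $I=[s_1+\ell,s_1+2\ell]$. By \eqref{eq:Hprime}, $|H|\ge A/2$ on $I$ if $\vartheta$ is small enough. On $I$ we also have $s\ge\vartheta/V$ and $1-s^2\le2(1-s_1)$. Thus
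\[
|f(s)|\ge\frac{\vartheta A}{8V(1-s_1)^2}\ge\frac2{(1-s_1)^2},\qquad s\in I.
\]
Hence $|f-1|\ge(1-s_1)^{-2}$ on $I$, and \eqref{eq:interval} follows because $1+\alpha\le2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Recall that $\sum_ks_k=1$. With $\nu=2^{-8}$, define
\[
B(\zeta)=\prod_k\frac{\zeta-s_k}{\zeta+s_k},\qquad R(\zeta)=\frac{B(\zeta)}{\zeta-1}\Big(\frac\zeta{\zeta-\nu}\Big)^6.
\]
The residue of $R$ at $-s_k$ is $\gamma_k$. The residues at all finite poles sum to $1$, since $\zeta R(\zeta)\to1$ at infinity. As $0\le B(1)\le e^{-2}$, the residue at $1$ lies in $[0,0.14]$. On the circle $|\zeta-\nu|=\nu$ we have $|B|\le1$, so the residue at $\nu$ has modulus at most $64\nu/(1-2\nu)<0.26$. Hence $\sum_k\gamma_k\ge1/2$.

For real $\xi\ne0$, consider the disc of radius $\frac12(\xi^2\wedge|\xi|)$ about $\mathrm i\xi$. On this disc,
\[
|B(\zeta)|^2=\prod_k\Big(1-\frac{4s_k\re\zeta}{|\zeta+s_k|^2}\Big)\le\exp\frac{4|\re\zeta|}{(\im\zeta)^2}\le e^8,
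\]
and therefore $|R(\zeta)|\le C|\xi|^6(1+|\xi|)^{-7}$. Cauchy's estimate gives $|R^{(j)}(\mathrm i\xi)|\le C(1+|\xi|)^{-2}$ for $j=1,3$, with $C$ absolute. For $x>0$, closing the contour in the left half-plane yields
\[
\frac1{2\pi}\int_\R e^{\mathrm i\xi x}R^{(j)}(\mathrm i\xi)\,d\xi=(-x)^j\sum_k\gamma_ke^{-s_kx}.
\]
Consequently, the function $\Gamma(t)=\sum_kc_k^*e^{-t/\eps_k}$ satisfies $|\Gamma(t)|\le C\{(Wt)^{-1}\wedge(Wt)^{-3}\}$. It follows that $\int_0^\infty t^\alpha|\Gamma(t)|\,dt\lesssim W^{-1-\alpha}$ for every $\alpha\in(0,1]$. The two bounds now follow from $\sum_{m\ge1}m^{-1-\alpha}<\infty$ and the identities
\[
\sum_kc_k^*\sigma(t/\eps_k)=\sum_{m\ge1}(-1)^{m-1}\Gamma(mt),\qquad\sum_kc_k^*\eps_k^2=\int_0^\infty t\,\Gamma(t)\,dt.\qedhere
\]
\end{proof}

\begin{remark}[Comparison with earlier arguments]
The reduction to integrals over slices in \eqref{eq:expansion} follows \cite{SGK24}. Classical Richardson weights cancel powers of $\eps$. They are not designed for the terms $J_i^g(\eps)$, which need not have a power expansion when $g$ is only H\"older. The weights \eqref{eq:weights} concentrate the kernel in $J_i^g$ at scale $1/W$ instead. For the lower bounds, inequalities for rational functions do not apply directly, because each hyperbolic tangent has infinitely many poles and their inverse moduli are not summable. In Lemma \ref{lem:tanh} this is overcome by \eqref{eq:dilates}, which lets the nearest poles control all the others. The weighted maximum in the proof of Proposition \ref{prop:lower} is modeled on Peetre's maximal function \cite{Pee75}.
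\end{remark}

\subsection{Proof of Theorem \ref{thm:info}}
We use Propositions \ref{prop:lower} and \ref{prop:law} with $\alpha=1$ and $f^0=\one_{C_1}$. If $P'\in\calP_0$, then $\rho'-\rho$ is orthogonal to every $p_i^{\eps_k}$. In regimes (a) and (b), it follows that
\[
|P'(C_i)-q_i|=\Big|\int_\calX(\rho'-\rho)\Big(\one_{C_i}-\sum_kc_k^*p_i^{\eps_k}\Big)\Big|\lesssim rW^{-2}.
\]
Lemma \ref{lem:mass} gives the upper bound in (i).

For the lower bounds, let $\delta=0$ and $\eta=cW^{-2}$ in (i), and let $\eta=c\,\Omega(1/\delta)^{-2}$ in (ii). Here $c\le1$ is a small constant. We claim that some $g$ with $\|g\|_{\calC^1}\le1$ satisfies
\begin{equation}\label{eq:invisible}
\int_{C_1}g\ge\eta,\qquad\int_\calX g=0,\qquad\Big|\int_\calX g\,p_i^{\eps_k}\Big|\le\delta\quad\text{for all }i,k.
\end{equation}
As $g$ ranges over the unit ball, the vector of these $2+KN$ integrals ranges over a compact convex set. If the claim fails, this set is strictly separated from $[\eta,\infty)\times\{0\}\times[-\delta,\delta]^{KN}$. So there are $\theta\ge0$ and $f=a_0+\sum_{k,i}a_{ki}p_i^{\eps_k}$ such that
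\[
\|\theta\one_{C_1}-f\|_{-1}<\theta\eta-\delta\sum_{k,i}|a_{ki}|.
\]
This forces $\theta>0$, and we normalize $\theta=1$. In (i), this contradicts Proposition \ref{prop:law} when $c$ is small. In (ii), it gives $\sum_{k,i}|a_{ki}|\le1/\delta$. Testing against the constant function $1$ then gives $|a_0|\lesssim1/\delta$. Proposition \ref{prop:lower} applies with $\Lambda=C/\delta$ and $D=1\vee\max_i\|y_i\|$, and again yields a contradiction when $c$ is small.

With $g$ as in \eqref{eq:invisible}, the density $\rho'=\rho+rg$ defines a measure $P'\in\calP_\delta$ with $P'(C_1)-q_1\ge r\eta$. Lemma \ref{lem:mass} completes the proof. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:log}]
The lower bound is Theorem \ref{thm:lower} with $\Lambda=\eps^{-A}$. For the upper bound, take $K=\lfloor a\log(1/\eps)\rfloor$ with a small constant $a>0$, and $\eps_k=K\eps/k$. Then $W=(K+1)/(2\eps)$, and
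\[
\prod_{l\ne k}\frac{k+l}{|k-l|}=\frac{(K+k)!}{2\,k!\,k!\,(K-k)!}\le\frac{9^K}2.
\]
By \eqref{eq:weights} and Lemma \ref{lem:weights}, $\sum_k|c_k^*|\le2\cdot9^K\le2\eps^{-a\log9}$. These levels and weights are admissible for small $\eps$ if $a\log9<A$. For a symmetric pair, Theorem \ref{thm:law} now gives the claim. For a general pair, \eqref{eq:delalande}, \eqref{eq:expansion}, and \eqref{eq:J} bound the error by
\[
CW^{-1-\alpha}+C_\beta\,\eps^{-a\log9}(K\eps)^{2-\beta}.
\]
If $\alpha<1$, choose $a$ and $\beta$ with $a\log9+\beta<1-\alpha$. The second term is then of smaller order than the first.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
Each $\hat T_n^\eps$ is of entropic type with radius $1\vee\max_i\|y_i\|$. For large $n$ and every sample, Theorem \ref{thm:lower} gives $\|\hat S_n-T^0\|_{\dual}\gtrsim(\eps_n/(A\log n))^{1+\alpha}$. The right-hand side is deterministic, so it must be $O(n^{-1/2})$.
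\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adaptive}]
Run the procedure on $P$ with exact answers. It queries levels with $W\le\bar W$ and returns a map $\hat T$. Discard repeated levels, and apply Theorem \ref{thm:info} to obtain $P'\in\calP_\delta$ for which $\|T^0_{P'}-T^0\|_{\dual}$ is at least of the asserted order. The answers $z^{\eps_k}$ are also valid answers of a $\delta$-solver for $P'$. Given those answers, the procedure makes the same queries and returns the same $\hat T$. By the triangle inequality, its error is at least $\frac12\|T^0_{P'}-T^0\|_{\dual}$ for one of the inputs $P$ and $P'$.
\end{proof}

\begin{thebibliography}{CRL$^+$20}

\bibitem[ANS22]{ANS22}
J.~M. Altschuler, J.~Niles-Weed, and A.~J. Stromme.
Asymptotics for semidiscrete entropic optimal transport.
\emph{SIAM J. Math. Anal.}, 54, 2022. arXiv:2106.11862.

\bibitem[Bac21]{Bac21}
F.~Bach.
On the effectiveness of Richardson extrapolation in data science.
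\emph{SIAM J. Math. Data Sci.}, 3, 2021.

\bibitem[BEZ94]{BEZ94}
P.~Borwein, T.~Erd\'elyi, and J.~Zhang.
Chebyshev polynomials and Markov--Bernstein type inequalities for rational spaces.
\emph{J. London Math. Soc.}, 50, 1994.

\bibitem[BK22]{BK22}
M.~Bansil and J.~Kitagawa.
Quantitative stability in the geometry of semi-discrete optimal transport.
\emph{Int. Math. Res. Not.}, 2022.

\bibitem[Bre91]{Bre91}
Y.~Brenier.
Polar factorization and monotone rearrangement of vector-valued functions.
\emph{Comm. Pure Appl. Math.}, 44, 1991.

\bibitem[CRL$^+$20]{CRL20}
L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard, and G.~Peyr\'e.
Faster Wasserstein distance estimation with the Sinkhorn divergence.
In \emph{NeurIPS}, 2020. arXiv:2006.08172.

\bibitem[Del22]{Del22}
A.~Delalande.
Nearly tight convergence bounds for semi-discrete entropic optimal transport.
In \emph{AISTATS}, 2022. arXiv:2110.12678.

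\bibitem[DNP24]{DNP24}
V.~Divol, J.~Niles-Weed, and A.-A. Pooladian.
Tight stability bounds for entropic Brenier maps.
arXiv:2404.02855, 2024.

\bibitem[DT19]{DT19}
L.~Demanet and A.~Townsend.
Stable extrapolation of analytic functions.
\emph{Found. Comput. Math.}, 19, 2019.

\bibitem[HOE]{HOE}
Higher-order expansions and bias correction for entropic self-transport.
Preprint, arXiv:2612.51171.

\bibitem[MR77]{MR77}
C.~A. Micchelli and T.~J. Rivlin.
A survey of optimal recovery.
In \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.

\bibitem[New76]{New76}
D.~J. Newman.
Derivative bounds for M\"untz polynomials.
\emph{J. Approx. Theory}, 18, 1976.

\bibitem[PCN22]{PCN22}
A.-A. Pooladian, M.~Cuturi, and J.~Niles-Weed.
Debiaser beware: Pitfalls of centering regularized transport maps.
In \emph{ICML}, 2022. arXiv:2202.08919.

\bibitem[PDN23]{PDN23}
A.-A. Pooladian, V.~Divol, and J.~Niles-Weed.
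Minimax estimation of discontinuous optimal transport maps: The semi-discrete case.
In \emph{ICML}, 2023. arXiv:2301.11302.

\bibitem[Pee75]{Pee75}
J.~Peetre.
On spaces of Triebel--Lizorkin type.
\emph{Ark. Mat.}, 13, 1975.

\bibitem[PN21]{PN21}
A.-A. Pooladian and J.~Niles-Weed.
Entropic estimation of optimal transport maps.
arXiv:2109.12004, 2021.

\bibitem[SGK23]{SGK23}
R.~Sadhu, Z.~Goldfeld, and K.~Kato.
Stability and statistical inference for semidiscrete optimal transport maps.
arXiv:2303.10155, 2023.

\bibitem[SGK24]{SGK24}
R.~Sadhu, Z.~Goldfeld, and K.~Kato.
Approximation rates of entropic maps in semidiscrete optimal transport.
arXiv:2411.07947, 2024.

\end{thebibliography}

\end{document}
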